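# Flatness-based saturated control of a quadcopter: unbounded trajectories under an arbitrarily small gain mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flat output space, the translational model of a quadcopter consists of three double integrators sharing one convex thrust and tilt constraint. Do, Blanchini and Prodan enforce this constraint by shrinking a linear feedback along its own direction, and they certify an ellipsoidal domain of attraction. This paper asks what happens outside the ellipsoid when the altitude loop is tuned differently from the horizontal loops. We prove that, whenever the thrust bound exceeds gravity, every sufficiently small excess of a horizontal position gain over the vertical one produces a trajectory whose excursions grow quadratically in time. If the vehicle can climb at full tilt, every sufficiently small deficit does the same. No positive diagonal velocity gain prevents this. With Euclidean projection in place of the radial saturation, the same gains are globally stabilizing.

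**Index Terms.** Quadcopter, differential flatness, saturated control, direction-preserving saturation, global stability, unbounded trajectories.

## I. Introduction

Differential flatness makes the position dynamics of a quadcopter linear, at the price of an input constraint which couples the three axes. This constraint can be handled with nested saturations [3], [4]. In [1], it is handled by scaling an infeasible command back to the boundary of the constraint set, a direction-preserving rule also known in process control [5]. The resulting controller is explicit, has been tested in flight, and is exponentially stabilizing on an invariant ellipsoid. An adaptive gain and a robustness analysis are given in [2].

The classical results suggest that nothing should go wrong outside the ellipsoid. A saturated double integrator is globally stabilized by any positive position and velocity gains [6] (see also [7]). Global stability extends to a rotationally symmetric saturation with equal gains in any dimension [8, Remark 13]. The known obstruction for chains of integrators starts at length three [6], [9].

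The examples of [1] use the same gains on all axes, but the design procedure allows one tuning per axis, as is customary for the altitude loop. Each axis, excited alone, is then globally stable. We therefore ask whether the axes can pump energy into each other through their common scaling factor. They can, and to the best of our knowledge this has not been observed before. Specifically, we:

- prove that, on the constraint set of [1], a sufficiently small nonzero mismatch between a horizontal and the vertical position gain yields an unbounded trajectory, for all positive diagonal velocity gains (when the vertical gain is the larger one, we assume that the vehicle can climb at full tilt);
- show that this trajectory grows like $t^2$, the fastest order possible with bounded acceleration;
- apply the result to the nano-drone design of [1], and recall why projection removes the phenomenon.

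The proof studies almost rectilinear oscillations of large amplitude. Reducing such orbits to a map is an idea from stellar dynamics [10], where resonant orbits near an axis of a singular potential are well known [11]. Our force is not a gradient (it is a curl force in the sense of [12]), so the amplitude of a resonant orbit can drift. The last step is a shooting argument of Ważewski type [13].

Section II gives the model and two tools. Section III states and proves the main result. Section IV discusses the nano-drone, and Section V concludes.

*Notations:* The $e_i$ are the canonical basis vectors, and $f\asymp f'$ means that $f/f'$ lies between two positive constants. For a small amplitude $A>0$, we put $\Lambda=\log(1/A)$ and write $\tilde O(A^j)$ for a quantity bounded by $CA^j\Lambda^C$, with $C$ a constant. For a bounded function with $\phi(x)=\phi_1x+O(x^2)$, the substitution $x=b/t$ gives

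$$
\langle\phi\rangle(b):=\int_0^1\phi(b/t)\,dt=-\phi_1b\log|b|+c_\phi b+\frac{|b|}{2}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\phi(x)}{x^2}dx+O(b^2),\tag{1}
$$

where $c_\phi$ is a constant.

## II. Closed-loop model and prerequisites

### A. The saturated controller in the flat output space

After the linearizing feedback of [1], the position $\sigma\in\mathbb R^3$ obeys $\ddot\sigma=v$, with $v$ in

$$
\mathcal V_c=\Big\{v:\ \|v+ge_3\|\le T_{max},\ \sqrt{v_1^2+v_2^2}\le(v_3+g)\tan\epsilon_{max}\Big\}.
$$

Throughout, $T_{max}>g$ and $0<\epsilon_{max}<\pi/2$. Let $G$ be the Minkowski gauge of $\mathcal V_c$. The saturation of [1] is $\mathrm{sat}(v)=v/\max(1,G(v))$, and we study

$$
\ddot\sigma=\mathrm{sat}(-K_p\sigma-K_d\dot\sigma),\tag{2}
$$

where $K_p=\mathrm{diag}(k_1,k_2,k_3)$ and $K_d$ are positive diagonal matrices.

### B. Dynamics at large amplitude

For $i\in\{1,2\}$, the plane spanned by $e_i,e_3$ is invariant. In this plane, take $g$ as vertical unit and $g\tan\epsilon_{max}$ as horizontal unit. Put $w=-K_p\sigma-K_d\dot\sigma$ and $\nu=-K_p\dot\sigma$. Write $w=(p,q)$, where $p$ is the axis with the smaller position gain. We speak of *case V* if $p$ is vertical and of *case H* if $p$ is horizontal. After a change of time unit,

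$$
\dot w=\nu-D\,\mathrm{sat}(w),\qquad\dot\nu=-K\,\mathrm{sat}(w),\qquad K=\mathrm{diag}(1,\kappa),\tag{3}
$$

with $D$ diagonal and $\kappa\in[1,2]$ the ratio of the gains.

The *zoom* $(V^{-2}w(Vt),V^{-1}\nu(Vt))$ replaces $D$ by $D/V$ and $\mathrm{sat}(w)$ by $w/\max(V^{-2},G(w))$. As $V\to\infty$, we obtain

$$
\ddot w=-Kw/G(w),\qquad \nu=\dot w.\tag{4}
$$

This system is invariant under zooms and time reversal. Two of its solutions leaving $w=0$ with the same nonzero velocity coincide, since their difference $z$ satisfies $|\ddot z|\le C|z|/t\le C\sup|\dot z|$. Thus, as long as $(w,\dot w)\ne0$, solutions are unique and $w$ has isolated zeros. By the Arzelà–Ascoli theorem and dominated convergence, these solutions depend continuously on their initial state and are locally uniform limits of the zoomed solutions of (3).

A *crossing* is an instant with $p=0$. We describe it by

$$
V=|\nu_1|,\qquad b=q/V^2,\qquad m=\nu_2/V.
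$$

An *arc* joins two consecutive crossings. Along an arc, with $r=|p|$ and $x=q/r$, system (4) reads

$$
\ddot r=-X(x),\qquad\ddot q=-\kappa Z(x),\qquad X(x)=1/G(\pm1,x),\quad Z(x)=xX(x).\tag{5}
$$

The *apex* of the arc is the instant with $\dot r=0$. The functions $X,Z$ are bounded and piecewise smooth, with $|X'|+|Z'|\le C/(1+x^2)$. We put $a=X(0)$. The shape of $\mathcal V_c$ gives the following.

- *Case V:* $X$ is even. Near $0$, we have $X=1/(1+|x|)$ on lower arcs ($p<0$) and $X=a+O(x^2)$ on upper arcs.
- *Case H, with $h:=T_{max}\cos\epsilon_{max}/g-1>0$:* the two half-planes are mirror images, and we identify them. We have $X=1/(1-x)$ for $x\le x_c:=h/(1+h)$. For $x>x_c$, we have $X'\le0$ and $Z\ge h$.

### C. Perturbation and shooting tools

The first tool replaces a close passage to $w=0$ by an impulse.

**Proposition 1.** *Let the matrix $B(t)$ and the vector $\omega(t)$ be bounded on $[0,1]$, and let $\phi$ be as in (1). Suppose that $y(0)=0$, that $b$ and $\dot y(0)$ are $\tilde O(A)$, and that*

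$$
\ddot y=By/t+\phi(b/t)+b\omega+\rho,\qquad\|\rho\|_{L^1}=\tilde O(A^2).
$$

*Let $y_0$ solve $\ddot y_0=By_0/t$ with $y_0(0)=0$ and $\dot y_0(0)=\dot y(0)+\langle\phi\rangle(b)$. Then*

$$
(y,\dot y)(1)=(y_0,\dot y_0)(1)+b\chi+\tilde O(A^2),
$$

*where $\chi$ depends only, and continuously, on $B,\omega,\phi_1$.*

*Proof:* If $z(0)=0$ and $\ddot z=Bz/t+f$, then $|z|/t\le\sup_{[0,t]}|\dot z|$, and Gronwall's inequality gives

$$
\sup|\dot z|\le C(|\dot z(0)|+\|f\|_{L^1}).\tag{6}
$$

Define $y_1$ by $y_1(0)=0$ and $\dot y_1(t)=-\int_t^1\phi(b/s)ds$. Then

$$
\dot y_1=\phi_1b\log t+O\big(|b|\log(1+|b|/t)\big).
$$

Hence $y_1/t=\phi_1b(\log t-1)$ up to $\tilde O(A^2)$, both in $L^1$ and at $t=1$. The function $z=y-y_0-y_1$ has zero initial data. Its forcing is $b(B\phi_1(\log t-1)+\omega)$, up to $\tilde O(A^2)$ in $L^1$. Linearity and (6) conclude the proof. ∎

The second tool transfers growth from (4) to the closed loop.

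**Proposition 2.** *Let $y=(y_+,y_-)$ be a continuous chart of the $(b,m)$-plane whose range contains $[-3,3]^2$. Let $\Psi$ be continuous, $0<\tau<1$, and $N\geq1$, with $N$ even in case V. Suppose that, for (4), each crossing into a given half-plane with $y\in[-1,1]^2$ has an $N$-th successor $(y',V')$ satisfying*

$$
|y_\pm'-(1\pm\tau)y_\pm|<\tau,\tag{7}
$$

$$
\log(V'/V)>\Psi(y')-\Psi(y).\tag{8}
$$

*Then, for every positive diagonal $K_d$, system (2) has a solution with*

$$
\|\sigma(t)\|+\|\dot\sigma(t)\|^2\asymp t^2\quad(t\to\infty),\qquad\limsup_{t\to\infty}\|\sigma(t)\|/t^2>0.\tag{9}
$$

*Proof:* Crossings are transversal and the square is compact. Hence (7) and (8) also hold for (3) when $V\ge V_*$, the latter with a margin $c>0$. Start from the segment $y_-=0$, $|y_+|\le1$, with $V>V_*e^{2\max|\Psi|}$. While the iterates remain in the square, $\log V-\Psi$ increases by at least $c$ at each iteration, so $V$ stays above $V_*$.

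By (7), $|y_-'|<1$, and the sides $y_+=\pm1$ are sent to $\pm y_+'>1$. So the image of a curve joining these sides inside the square contains another such curve. Nested compact subsegments yield a point whose iterates all remain in the square.

Its successive speeds satisfy $V^{(j)}\ge C^{-1}e^{c(j-l)}V^{(l)}$ for $l\le j$. The $j$-th iteration lasts a time $\asymp V^{(j)}$, so it takes place at $t\asymp V^{(j)}$. During it, $|w|+|\nu|^2\asymp(V^{(j)})^2$, and $|w|\asymp(V^{(j)})^2$ at some instant. This gives (9). ∎

## III. Unbounded trajectories under a gain mismatch

### A. Main result

**Proposition 3.** *There is $\eta>0$, depending only on $T_{max}/g$ and $\epsilon_{max}$, with the following property. Suppose that, for $i=1$ or $i=2$, one of these conditions holds:*

- *(V) $\;1<k_i/k_3<1+\eta$;*
- *(H) $\;1<k_3/k_i<1+\eta$ and $T_{max}\cos\epsilon_{max}>g$.*

*Then, for every positive diagonal $K_d$, the closed loop (2) has a solution satisfying (9).*

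We first derive a recurrence for the crossings of (4), then compute the change of speed along an arc, and finally locate a saddle at which the speed increases.

### B. A recurrence for the crossings

Let arc $n$ join crossings $n$ and $n+1$, and let $a_n$ be its value of $a$. Put

$$
\lambda_n=\frac{a_n}{a_n+a_{n+1}},\qquad F(z)=z\log|z|-\frac\delta2|z|,\qquad\delta=\mathrm{p.v.}\!\int\frac{Z(x)}{x^2}dx.
$$

In case V we have $\delta=0$, and in case H we have $\lambda_n=1/2$.

**Proposition 4.** *Fix $\mu\in(0,1]$. As $\kappa\downarrow1$, there are $\beta\sim-\frac{3}{2(\kappa-1)}$, $\varepsilon=-\kappa/\beta$, and an amplitude $A$ with $\Lambda=(1+\mu)/\varepsilon+O(1)$, with the following property. As long as they remain in a fixed bounded set, the numbers $\xi_n=b_n/A$ satisfy*

$$
\lambda_n\xi_{n+1}+\lambda_{n-1}\xi_{n-1}=\mu\xi_n-\varepsilon F(\xi_n)+\tilde O(A).\tag{10}
$$

*Here the initial crossing has $b_0=O(A)$ and $m_0=O(A\Lambda)$. Up to an error $\tilde O(A)$, the pair $(\xi_0,\xi_1)$ is a chart for such crossings, and it takes any prescribed bounded value.*

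Note that $\tilde O(A)$ is then smaller than every power of $\varepsilon$.

*Proof: From a crossing to the apex.* For now, $A$ is independent of $\kappa\in[1,2]$. Assume $a=V=1$ and $b,m=\tilde O(A)$. Let $r_0=t-t^2/2$ and

$$
\mathcal M(t)=\sup_{[0,t]}(|\dot r-\dot r_0|+|\dot q|).
$$

While $t\le3/2$ and $\mathcal M\le1/8$, we have $r\ge t/8$, and therefore $|X-1|+|Z|\le C\min(1,|b|/t)+C\mathcal M$. Gronwall's inequality gives

$$
\mathcal M(3/2)\le C\big(|m|+|b|\log(1/|b|)\big).\tag{11}
$$

In particular, the apex occurs at $t=1+\tilde O(A)$.

Put $y=q-b$. Then

$$
x=\Big(\frac bt+\frac y{r_0}+\frac b{2-t}\Big)\big(1+\tilde O(A)\big).
$$

Since $|Z'-1|+|xZ'|\le C\min(1,|x|)$, we get

$$
\ddot y=-\kappa\Big(\frac y{r_0}+Z(b/t)+\frac b{2-t}\Big)+\tilde O(A)\min(1,|b|/t)+\tilde O(A^2).
$$

Let $\varphi$ solve $\ddot\varphi=-\kappa\varphi/r_0$ with $\varphi(0)=0$, $\dot\varphi(0)=1$. By Proposition 1, the apex state, zoomed to $r=1/2$, is

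$$
(q,\dot q)=\big(m-\kappa\langle Z\rangle(b)\big)\,(\varphi(1),\dot\varphi(1))+b\,(\chi_0,\chi_1)+\tilde O(A^2),\tag{12}
$$

with $\chi_0,\chi_1$ continuous in $\kappa$.

The quantity $L=r\dot q-q\dot r$ satisfies

$$
L(0)=-b,\qquad\dot L=-(\kappa-1)qX.\tag{13}
$$

At $\kappa=1$ we have $\varphi=r_0$, and (13) gives $\chi_1=-2$. Moreover, differentiating $r_0\dot\varphi-\varphi\dot r_0$ gives

$$
\dot\varphi(1)=-2(\kappa-1)\int_0^1\varphi\,dt\sim-\tfrac23(\kappa-1).
$$

*From the apex to the next crossing.* In the variables $(m-\kappa\langle Z\rangle(b),\,b)$, the linear part of (12) has determinant close to $-1$. By Brouwer's theorem, every apex state of size $\tilde O(A)$ is therefore reached from a crossing of size $\tilde O(A)$. Apply this to $(q,-\dot q)$ and reverse time. The arc ends at a crossing with $b',m'=\tilde O(A)$, and (12) evaluated at $(b',-m')$ gives $(q,-\dot q)$.

Set $\beta=\frac12\big(\chi_0/\varphi(1)-\chi_1/\dot\varphi(1)\big)$, and assume from now on that $\Lambda\asymp|\beta|$. Comparing the two expressions for the apex yields

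$$
m-\kappa\langle Z\rangle(b)=\beta b'+\big(\beta-\chi_0/\varphi(1)\big)b+\tilde O(A^2).
$$

A general $a$ is reduced to $1$ by the change $w\mapsto aw(t/a)$. With (1), we obtain

$$
\begin{aligned}
m_n&=a_n\big[\beta b_{n+1}+(\beta+c_n)b_n-\kappa F(b_n)\big]+\tilde O(A^2),\\
-m_n&=a_{n-1}\big[\beta b_{n-1}+(\beta+c_{n-1})b_n-\kappa F(b_n)\big]+\tilde O(A^2),
\end{aligned}\tag{14}
$$

where $c_n$ is bounded and depends only on $\kappa$ and the half-plane.

Add the two lines and use $F(A\xi)=A(F(\xi)-\Lambda\xi)$. This gives (10) if $A$ is defined by

$$
\varepsilon\Lambda=1+\mu+(\lambda_0c_0+\lambda_1c_1)/\beta.
$$

The first line of (14), without its remainder, defines the chart. ∎

### C. The change of speed along an arc

**Proposition 5.** *In the setting of Proposition 4, the following hold as $\kappa\downarrow1$.*

*In case V, $\log(V_{n+1}/V_n)$ is $o(A\Lambda)$ on upper arcs, while on lower arcs*

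$$
\log(V_{n+1}/V_n)=A\Lambda\big(|\xi_n|-|\xi_{n+1}|+o(1)\big).\tag{15}
$$

*In case H, there are a constant $\Gamma<0$ and a continuous function $\Psi$ such that, with $\Psi_n=\Psi(b_n,m_n)$,*

$$
\log(V_{n+1}/V_n)=\Psi_{n+1}-\Psi_n+\tfrac12\Gamma\beta A^2\big(\xi_n|\xi_{n+1}|-|\xi_n|\xi_{n+1}\big)+\tilde O(A^3).\tag{16}
$$

*Proof: Case V.* With $V_n=1$, we have $\frac12(V_{n+1}^2-1)=\int(a-X)\,dr$ along the arc. On the first half of the arc, (11) and (14) give $x=b_n/r+O(A\Lambda)$. Hence $\int\min(1,x^2)\,dr=O(A)$. The same holds on the second half, which settles the upper arcs.

On a lower arc, $1-X=\min(1,|x|)+O(\min(1,x^2))$. The range $r\le1/\Lambda$ of the first half contributes $\Lambda|b_n|+O(A\log\Lambda)$. By (13), $L=O(A)$. Since $\dot x=L/r^2$, we get $x=x_*+O(A/r)$, where a star denotes the value at the apex. Thus the range $r\ge1/\Lambda$ contributes $|x_*|r_*+O(A\log\Lambda)$. The second half gives the same terms with $b_{n+1}$ and the opposite sign. This proves (15).

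*Case H.* The first-order terms now telescope, so we need the second order.

Consider first the solutions $w^0(t;\nu)$ of (5) which leave the origin with velocity $\nu$ near $(1,0)$. Let $f$ be the right-hand side of (5). The function $U=w^0/t$ solves

$$
U(t)=\nu+t\int_0^1(1-s)f(U(st))\,ds,
$$

so it is smooth in $(t,\nu)$. The slope $x_*$ is a smooth function of $\nu_2/\nu_1$ with derivative $2\varphi(1)\ne0$ at $0$. Hence there are constants $C_1,C_2$ such that

$$
I=\tfrac12\log(2r_*)+C_1x_*+C_2x_*^2
$$

takes on these solutions the smooth value $I^0(\nu)=\log\nu_1+O(|\nu_2/\nu_1|^3)$.

Let $\Phi(b,m)$ be the value of $I$ on the arc leaving the crossing $(b,m)$ with $V=1$. Assume $b\ne0$. The only nonsmooth ray, $x=x_c$, is met at most once before the apex, and transversally. So we may differentiate in $m$. The vector $W=(r,q,\partial_mr,\partial_mq)$ obeys

$$
\ddot W=\mathcal F(W),\qquad\mathcal F(w,z)=(f(w),Df(w)z),
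$$

with $W(0)=be_2$, $\dot W(0)=U_0+me_2$ and $U_0=(1,0,0,1)$. The map $\mathcal F$ is homogeneous of degree zero.

Let $t\bar U(t)$ be the solution for $b=m=0$, and write $W=t\bar U+be_2+y$. Then $\dot y=\tilde O(A)$. For the first two components this is (11). For the other two it follows from (6), because $Df((r,q)/t)$ differs from its value for $b=m=0$ by $O(\min(1,|b|/t))+\tilde O(A)$.

The equation $\ddot y=\mathcal F(\bar U+be_2/t+y/t)-\mathcal F(\bar U)$ has the form of Proposition 1, with

$$
B=D\mathcal F(\bar U),\qquad\omega=\frac{B(t)-B(0)}{t}e_2,\qquad\phi=-\big(X-1,\ \kappa Z,\ X'-1,\ \kappa(Z'-1)\big).
$$

Indeed, for $t\ge C|b|$, Taylor's formula bounds the remainder by $O(|y/t|^2+|y/t||b|/t+b^2/t)$. For $t\le C|b|$, the remainder is $\tilde O(A)$, except when $b/t-x_c=\tilde O(A)$. These exceptional times have measure $\tilde O(A^2)$, and the remainder is bounded there.

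Now compare $W$ with the solution leaving $W=0$ with velocity $(\nu,z)=U_0+me_2+\langle\phi\rangle(b)$, which is $(w^0,D_\nu w^0z)$. By Proposition 1, applied to both, their states at $t=1$ differ by a constant vector times $b$, up to $\tilde O(A^2)$. Since $\partial_m\Phi$ is a smooth function of this state,

$$
\begin{aligned}
\partial_m\Phi&=DI^0(\nu)z+cb+\tilde O(A^2)\\
&=-\langle X'-1\rangle(b)+cb+\tilde O(A^2)\\
&=2F(b)+c'b-\tfrac12\Gamma|b|+\tilde O(A^2).
\end{aligned}
$$

The last line uses (1), with $\Gamma=\int_{\mathbb R}(X'-1-2Z)\,x^{-2}dx$. The integrand equals $(1-x)^{-2}$ for $x<x_c$, and is at most $-(1+2h)/x^2$ for $x>x_c$. Therefore

$$
\Gamma\le1+h-\frac{1+2h}{x_c}=-\frac{(1+h)^2}{h}<0.
$$

By reversibility, the change of $I$ from arc $n-1$ to arc $n$ is

$$
\Phi(b_n,m_n)-\Phi(b_n,-m_n)=m_n\big(4F(b_n)+2c'b_n-\Gamma|b_n|\big)+\tilde O(A^3).
$$

This extends to $b_n=0$ by continuity. By (14), up to $\tilde O(A^2)$, we have $2m_n=\beta(b_{n+1}-b_{n-1})$, and $F(b_n)$ is a fixed linear combination of $b_n$ and $b_{n+1}+b_{n-1}$. The terms $m_nb_n$ and $m_nF(b_n)$ therefore telescope. Finally,

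$$
-|b_n|(b_{n+1}-b_{n-1})=\big(b_n|b_{n+1}|-|b_n|b_{n+1}\big)-\big(b_n|b_{n+1}|-b_{n-1}|b_n|\big),
$$

and the last bracket telescopes too. Both $b_{n-1}$ and the value of $I-\log V_n$ on arc $n-1$ are continuous functions of $(b_n,m_n)$. Collecting the telescoping terms in $\Psi$ gives (16). ∎

### D. A saddle with increasing speed

**Proposition 6.** *In each of the two cases, there are $\theta_0>0$ and a function $H(\theta)=\theta\log(1/|\theta|)+O(\theta)$ with the following property. For each $\gamma_0>0$ and all $\kappa>1$ close enough to $1$, there are $N$, $\tau\in(0,\gamma_0)$ and a chart $(\theta,u)$ covering $[-1,1]^2$ such that, for $|\theta|,|u|\le\theta_0$, the $N$-th successor satisfies (8) and*

$$
|\theta'-\theta-\tau u|+|u'-u-\tau H(\theta)|\le\gamma_0\tau.\tag{17}
$$

*In case V, $N$ is even.*

*Proof:* We use the following fact twice.

(∗) If $\Theta$ is $C^1$ and $\Theta'(t_0)$ is irrational, then for any $d$ and as $s\to0$, there are $t_s\in s\mathbb Z$ with $t_s\to t_0$ and $\Theta(t_s)/s\to d$ modulo $1$.

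Indeed, the increments of $\Theta/s$ between consecutive grid points near $t_0$ tend to $\Theta'(t_0)$, whose multiples are dense modulo $1$.

*Case V.* Let the even arcs be the lower ones. For $0<k<\pi$, define $\mu\in(0,1)$ and $\vartheta(k)\in(0,k)$ by

$$
\mu e^{i\vartheta}=\lambda_0+\lambda_1e^{ik}.
$$

Put $\psi_{2j}=jk$ and $\psi_{2j+1}=jk+\vartheta$. Then $e^{i\psi_n}$ solves the linear part of (10), and $\Omega=\lambda_n\sin(\psi_{n+1}-\psi_n)>0$ is independent of $n$.

For large primes $M$, choose $k=\pi l/M$ with $0<l<M$ so that $d_M=M\vartheta/\pi\to1/2$ modulo $1$. If $\lambda_0=1/2$, take $l=1$. Otherwise $\vartheta'(0)=\lambda_1$, while the mean of $\vartheta'$ on $(0,\pi)$ is $0$ or $1$. Thus $\vartheta'$ is not constant, and (∗) applies with $s=\pi/M$. We take $N=4M$. Below, $M$ is first fixed large, and then $\varepsilon\to0$.

Write $\xi_j=\mathrm{Im}(\zeta e^{i\psi_j})$ for $j=n-1,n$. One step of (10) changes $\zeta$ by $-(\varepsilon/\Omega)F(\xi_n)e^{-i\psi_n}+\tilde O(A)$. With $\zeta=Re^{i\pi(\theta+1/2)/M}$, the change over $N$ steps is

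$$
\log\frac{\zeta'}\zeta=-\frac\varepsilon\Omega\sum_\psi\sin\psi\,\big(\log R+\log|\sin\psi|\big)e^{-i\psi}+o(\varepsilon).\tag{18}
$$

Modulo $\pi$, the angles $\psi$ are $\pi(\theta+\frac12+j)/M$ for even $n$ and $\pi(\theta+\frac12+d_M+j)/M$ for odd $n$, where each $j\in\{0,\dots,M-1\}$ occurs twice.

Recall that $\log|2\sin\psi|=-\sum_{j\ge1}\cos(2j\psi)/j$. For $j\ge2$, the coefficient of $\sin2j\psi$ in $\sin\psi\cos\psi\log|\sin\psi|$ is therefore $-1/(2(j^2-1))$. The coefficients of $\sin^2\psi\log|\sin\psi|$ are $O(j^{-3})$. Only multiples of $M$ survive in (18), so for an absolute constant $R_*$,

$$
\theta'-\theta=\frac{2\varepsilon M^2}{\pi\Omega}\Big(\log\frac R{R_*}+O(M^{-3})\Big),\qquad\log\frac{R'}R=\frac{2\pi\varepsilon}{\Omega M}\big(H(\theta)+o(1)\big),
$$

where

$$
H(\theta)=\frac1{4\pi}\sum_{j\ge1}\frac{\sin4\pi j\theta}{j^2}=-\int_0^\theta\log|2\sin2\pi s|\,ds.
$$

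Setting $\log(R/R_*)=\pi M^{-3/2}u$ and $\tau=2\varepsilon\sqrt M/\Omega$ gives (17).

By (15),

$$
\log(V'/V)=2RA\Lambda\big(S(\theta+\tfrac12)-S(\theta+\tfrac12+d_M)+o(1)\big),
$$

where $S(s)=\sum_{j=0}^{M-1}|\sin(\pi(s+j)/M)|$. The function $S$ is $1$-periodic and equals $\cos(\pi(s-\frac12)/M)/\sin(\pi/2M)$ on $[0,1]$. It increases strictly with the distance from $s$ to $\mathbb Z$. Hence (8) holds with $\Psi=0$ and $\theta_0=1/10$.

*Case H.* Take $\mu=1$ and $s=\sqrt{2\varepsilon}$. Then (10) becomes

$$
\xi_{n+1}-2\xi_n+\xi_{n-1}=-s^2F(\xi_n)+\tilde O(A).\tag{19}
$$

This is the Störmer–Verlet scheme for $\ddot z=-F(z)$. Put $\Delta_n=\xi_{n+1}-\xi_n$ and

$$
E_n=\frac{\Delta_{n-1}\Delta_n}{2s^2}+\int_0^{\xi_n}F.
$$

From (19), $E_{n+1}-E_n=\mathcal E(\xi_n,\xi_{n+1})+\tilde O(A)$, where

$$
\mathcal E(z_1,z_2)=\int_{z_1}^{z_2}F-\frac{z_2-z_1}2\big(F(z_1)+F(z_2)\big)
$$

is the error of the trapezoidal rule. It is positively homogeneous of degree two, because the rule is exact for linear functions.

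*Step 1: choice of the resonance.* Define

$$
Q(\theta)=\lim_{J\to\infty}\sum_{|j|\le J}\mathcal E(j-\theta,\,j+1-\theta).
$$

Since $F''(z)=1/z$, the terms are $-1/(12j)+O(j^{-2})$, with $\theta$-derivatives $O(j^{-2})$. Thus $Q$ is continuous, $1$-periodic, and locally Lipschitz outside $\mathbb Z$. Near $0$, its only non-Lipschitz part is $-F(-\theta)$, so

$$
Q(\theta)=Q(0)+\theta\log|\theta|+O(\theta).
$$

By the intermediate value theorem, $Q(d)=Q(0)$ for some $d\in(0,1)$. If $\delta=0$, then $Q$ is odd and we take $d=1/2$. The function $H(\theta)=Q(d-\theta)-Q(\theta)$ has the required form.

A solution of $\ddot z=-F(z)$ with energy $E>0$ is periodic and has simple zeros. Its positive and negative half-waves last $\mathcal T_\pm(E)=\mathcal T_0(Ee^{\mp\delta})$, where

$$
\mathcal T_0\big(\tfrac12\ell e^{2\ell+1}\big)=2\int_0^1\frac{dy}{\sqrt{\ell(1-y^2)-y^2\log y}},\qquad\ell>0.
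$$

So the period $\mathcal T=\mathcal T_++\mathcal T_-$ has negative derivative. As $E\to\infty$, we have $\mathcal T_\pm\to0$ and $\mathcal T_+/\mathcal T_-\to1$. If $\mathcal T_+$ were an affine function of $\mathcal T$, it would therefore equal $\mathcal T/2$, which forces $\delta=0$.

Hence, for $\delta\ne0$, (∗) provides energies $E_*$, converging in $(0,\infty)$ as $s\to0$, with

$$
N=\mathcal T(E_*)/s\in\mathbb N,\qquad\mathcal T_+(E_*)/s\to-d\pmod1.
$$

For $\delta=0$, the same is achieved by taking $N$ odd.

*Step 2: the phase.* Work near a fixed point of the limiting orbit with $z<0<\dot z$. Let $z(t)$ be the solution with $z(0)=\xi_0$, $\dot z(0)>0$ and energy $E=E_0$. Write its first zero as $s(n_0+\theta)$, with $n_0$ a fixed integer of order $1/s$. Then $(\theta,E)$ is a chart, which we use for $|\theta|\le1$ and $E-E_*=O(s^{3/2})$.

Let $\rho_n=\xi_n-z(ns)$. Then $\rho_0=0$ and $\rho_1=O(s^3)$. At $j$ steps from the nearest zero, $z(ns)$ satisfies (19) with defect $O(s^3\log(1/s)/(1+j))$. Also, on bounded sets,

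$$
|F(z_1)-F(z_2)|\le C\log(1/s)\big(|z_1-z_2|+s^2\big).
$$

Summing twice gives, for $n\le N+1$,

$$
|\rho_n|\le Cs^2\log^2(1/s)+Cs^2\log(1/s)\sum_{j<n}(n-j)|\rho_j|.
$$

The corresponding Gronwall factor is $\exp(C\sqrt{\log(1/s)})$. Hence $\rho_n$ and $(\rho_{n+1}-\rho_n)/s$ are $O(s^{7/4})$. In particular, the $\xi_n$ stay bounded, and

$$
\theta'-\theta=\big(\mathcal T(E)-\mathcal T(E_*)\big)/s+O(s^{3/4}).\tag{20}
$$

*Step 3: the energy.* In units of $s$ and modulo $1$, the upward zero of $z$ occurs at $\theta$ and the downward zero at $\theta-d+o(1)$. The speed at both zeros is $\sqrt{2E}$. Fix $J$. By homogeneity of $\mathcal E$, the steps within $J$ of these zeros contribute $2Es^2$ times the partial sums of $Q(\theta)$ and $-Q(d-\theta)$, up to $o(s^2)$.

A step at distance $j>J$ from the zeros contributes

$$
-\frac{s^2}{12}\int_{ns}^{(n+1)s}\frac{\dot z^3}z\,dt+O(s^2/j^2).
$$

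The integrand is odd about the midpoint of each half-wave, so these steps total $O(s^2/J)$. Letting $s\to0$ and then $J\to\infty$, we obtain

$$
E'-E=-2E_*s^2\big(H(\theta)+o(1)\big).\tag{21}
$$

Put $\tau=\sqrt{2E_*|\mathcal T'(E_*)|s}$ and $E=E_*-2E_*s^2u/\tau$. Then (20) and (21) give (17).

*Step 4: the speed.* The expression $\xi_n|\xi_{n+1}|-|\xi_n|\xi_{n+1}$ vanishes unless the sign changes. Its sum over the $N$ steps is therefore

$$
4E_*s^2\big(\varpi(\theta-d)-\varpi(\theta)+o(1)\big),
$$

where $\varpi$ is the $1$-periodic extension of $\theta(1-\theta)$ from $[0,1]$. At $\theta=0$, the bracket tends to $d(1-d)>0$. Since $\Gamma\beta>0$, formula (16) gives (8) for a small fixed $\theta_0$. ∎

*Proof of Proposition 3:* For small $\ell>0$, put $\ell_*=\sqrt{\log(1/\ell)}$ and

$$
y_\pm=\frac\theta\ell\pm\frac u{\ell\ell_*}.
$$

The square $|y_\pm|\le3$ lies in $|\theta|,|u|\le\theta_0$. For $|\theta|\le\ell$, we have $H(\theta)=\ell_*^2\theta+O(\ell)$. On $|y_\pm|\le1$, estimate (17) thus becomes

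$$
y_\pm'=(1\pm\tau\ell_*)y_\pm+\tau\ell_*\,O(\ell_*^{-2}+\gamma_0/\ell).
$$

Choose $\ell$ small, then $\gamma_0$ small, then $\eta$ so that Proposition 6 holds for $1<\kappa<1+\eta$. None of these choices involves $K_d$. Proposition 2 now applies, with $\tau\ell_*$ in place of $\tau$. ∎

## IV. Application to the nano-drone design

### A. Axis-wise tuning

The platform of [1] has $T_{max}=1.45g$ and $\epsilon_{max}=10^\circ$. Hence $T_{max}\cos\epsilon_{max}\approx1.43g$, and both cases of Proposition 3 apply.

Let the Lyapunov matrix $P$ have the block

$$
P_i=\begin{bmatrix}\alpha_i^3/2&\alpha_i^2/2\\ \alpha_i^2/2&\alpha_i\end{bmatrix}
$$

on $(\sigma_i,\dot\sigma_i)$. Direct substitution shows that this block satisfies the matrix inequality of [1] with equality at rate $\alpha_i$. So $P$ is admissible in [1, Procedure 1] with $\alpha=\min\alpha_i$. For a scaling $\gamma\ge1$, the gains are $k_i=\gamma\alpha_i^2/2$ and $K_d=\gamma\,\mathrm{diag}(\alpha_i)$.

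The experiments of [1] use $\alpha_1=\alpha_2=\alpha_3=1.25$. By Proposition 3, *any sufficiently small nonzero change of $\alpha_3$, of either sign, gives a closed loop with an unbounded solution, for every $\gamma\ge1$.*

### B. Comparison with projection and discussion

The loss of stability is caused by the radial scaling, as a standard Lur'e-type argument shows (cf. [6], [7]).

**Proposition 7.** *If $\mathrm{sat}$ in (2) is replaced by the Euclidean projection $\Pi$ onto $\mathcal V_c$, the origin is globally asymptotically stable for all symmetric positive definite $K_p,K_d$.*

*Proof:* The function $\Sigma(w)=\max_{v\in\mathcal V_c}(v^\top w-\|v\|^2/2)$ is positive definite and radially unbounded, with gradient $\Pi$. With $w=-K_p\sigma-K_d\dot\sigma$,

$$
\frac d{dt}\Big(\Sigma(w)+\tfrac12\dot\sigma^\top K_p\dot\sigma\Big)=-\Pi(w)^\top K_d\Pi(w).
$$

This vanishes only at $w=0$, and $w\equiv0$ forces $\dot\sigma=\sigma=0$. LaSalle's principle concludes the proof. ∎

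Since $\mathcal V_c$ is a cone intersected with a ball centered at its vertex, $\Pi$ is also explicit [14].

**Remark 1.** Proposition 3 does not contradict the regional guarantee of [1], and it is not a prediction about ordinary flight. The trajectories constructed start very far from the origin and follow a saddle. Their relative gain of speed per arc is exponentially small in $1/(\kappa-1)$. Their existence nevertheless excludes any global stability or boundedness certificate for these gains, and hence any such certificate that tolerates small independent errors around equal gains.

## V. Conclusion

We showed that radial saturation onto the quadcopter's constraint set turns a sufficiently small mismatch between horizontal and vertical position gains into quadratic growth, whatever the positive diagonal damping. An excess of horizontal gain suffices whenever $T_{max}>g$, and a deficit suffices whenever $T_{max}\cos\epsilon_{max}>g$. The proof gives no numerical value of $\eta$. It remains open whether every unequal pair of gains admits an unbounded trajectory, and whether such trajectories can fill an open set of initial states.
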